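\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\numberwithin{equation}{section}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bl}{\bar{\sigma}}
\newcommand{\cav}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inter}{int}

\title{A Nowhere-Analytic Phase of the\\ Hierarchical Maximum Entropy Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
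Hierarchical maximum entropy distributions are produced by a renormalization procedure, which in the known solvable cases is an analytic flow of finitely many parameters. We show that on lattices of dimension $D\ge2$ the same procedure creates singularities that fill an open region of the phase diagram. We consider the nearest-neighbor Ising ferromagnet in a positive field, coarse-grained by sums of adjacent pairs, with any finite number $d\ge2$ of levels and any positive weights. We assume that the field is strong or the temperature is low, so that in particular the classical free energy is analytic. The hierarchical free energy is then infinitely differentiable, but it is not analytic in temperature and field at any point with inverse temperature $\beta\ge\beta_*$. Here $\beta_*$ is the critical point of an anisotropic Ising model; in the plane, $\sinh 2\beta_*\sinh4\beta_*=1$. For all fields outside a set of Hausdorff dimension zero, the same holds in the temperature alone. For two levels and strong fields, the threshold $\beta_*$ is sharp. These conclusions also hold for the hierarchical entropy of the ordinary Gibbs distribution. Hidden phase transitions of the renormalization group thus produce singularities of Griffiths type in a model without disorder.
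\end{abstract}

\section{Introduction}

\subsection{Background}

The hierarchical maximum entropy principle of Asadi \cite{asadi} selects, under a constraint on the mean loss, the distribution that maximizes a weighted sum of the entropies of successive coarse-grainings. The maximizer is found by alternating two operations: taking a pushforward, and raising a distribution to a power in $(0,1)$. A version of this procedure for decimation appears in \cite{asadiabbe}, and related nested powers appear in weighted thermodynamic formalism \cite{barralfeng}. For Gaussian distributions, Dirichlet distributions and the Ising chain, \cite{asadi} reduces the procedure to explicit parameter flows and asks for further examples. An older question, recalled there, concerns the phase space complexity of Zhang \cite{zhang} and Fogedby \cite{fogedby}, which is also a weighted sum of coarse-grained entropies. Fogedby suggested using the renormalization group to evaluate it as a function of temperature.

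Behind both questions is a more basic one. What kind of function of the temperature does an entropy with several levels produce in a large interacting system? For the classical Ising ferromagnet in a non-zero field, the free energy is analytic \cite{lebowitzpenrose}. In one dimension, coarse-graining does no harm: Han and Marcus \cite{hanmarcus} proved that the entropy rate of a function of a strictly positive Markov chain is analytic in the transition probabilities.

In higher dimensions there is a known reason for caution. Conditioned on an atypical coarse configuration, the fine variables may undergo a \emph{hidden} phase transition, even when the original system has none. Griffiths and Pearce \cite{griffithspearce} argued that this makes renormalization maps singular. Van Enter, Fern\'andez and Sokal \cite{efs} proved that it can make the renormalized measure non-Gibbsian. The mechanism resembles the singularities that Griffiths \cite{griffiths} found in randomly diluted magnets; see also \cite{emss}. These results concern renormalized interactions and conditional probabilities. The ordinary free energy cannot detect the effect, because summing over the coarse variables restores the original partition function. In hierarchical maximum entropy, a fractional power is taken before that sum. We show that this prevents the cancellation.

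\subsection{Contributions of the Paper}

We combine two ingredients of \cite{asadi}, the nearest-neighbor loss and the pair-sum transformation, on $\Z^D$ with $D\ge2$. We add a positive field, and we work throughout in the region where the field is strong or the temperature is low. The number of levels $d\ge 2$ and the positive weights are arbitrary and fixed. The results, stated in Theorem \ref{thm:main} and Corollary \ref{cor:ray}, are as follows.
\begin{enumerate}
\item The hierarchical free energy is $C^\infty$ in this region, and it is nowhere analytic in the part where the inverse temperature is at least $\beta_*$. The number $\beta_*$ depends only on $D$. In the plane $\beta_*\approx0.3047$, whereas the critical point of the Ising model is $\beta_c\approx0.4407$.
\item For two levels, the free energy is analytic in the rest of the region. Its singular set there is thus determined exactly.
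\item The same statements hold for the hierarchical entropy of the Gibbs distribution, a finite-depth form of phase space complexity. In particular, the theorem of Han and Marcus does not extend to planar Markov random fields.
\item For almost every ratio of field to coupling, the optimal entropy is a nowhere analytic function of the prescribed mean loss on an interval, and no analytic parameter flow can compute the free energy there.
\end{enumerate}

To our knowledge, nowhere-analyticity has not been shown before for a hierarchical free energy, or for the entropy of a deterministic block-spin image of the Ising model.

The proof has two main steps. First, a monodromy argument shows that the branch points created by the nested powers cannot cancel one another. Second, we design coarse configurations whose hidden systems have arbitrarily sharp transitions in any given interval above $\beta_*$. A normal-family argument joins the two steps and covers rational ratios of weights as well. Normal families have been used before to locate zeros of partition functions, for example in \cite{petersregts}.

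\subsection{Organization of the Paper}

Section \ref{sec:prelim} collects the tools. Section \ref{sec:model} defines the model and states the main theorem. Section \ref{sec:rg} expands the renormalization procedure in the fugacity and proves the absence of cancellation. Section \ref{sec:hidden} studies the hidden systems, and Section \ref{sec:proof} completes the proof. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $H$ for Shannon entropy and $e_1,\dots,e_D$ for the standard basis of $\Z^D$. For functions of real variables, analytic means real analytic. A subset of $\C$ is \emph{polar} if it has outer logarithmic capacity zero. Polar sets have Hausdorff dimension zero, and countable unions of them are polar \cite{ransford}.

The first lemma is a form of Bernstein's theorem on separate analyticity; compare \cite{siciak}.

\begin{lemma}\label{lem:cross}
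Let $I$ be a compact interval and $\Delta$ an open disc centered on $\R$. Let $f:I\times\Delta\to\C$ be bounded, continuous, and holomorphic in its second variable. Suppose that the set of real $z\in\Delta$ for which $f(\cdot,z)$ is analytic at some interior point of $I$ is not polar. Then, for each smaller concentric disc $\Delta'$, there is a disc $U$ centered on $\R$, with $U\cap\R\subset I$, such that $f$ extends holomorphically to $U\times\Delta'$.
\end{lemma}

\begin{proof}
For a closed interval $I'\subset I$ with rational endpoints, let $a_n(z)$ be the Chebyshev coefficients of $f(\cdot,z)$ on $I'$. They are holomorphic and uniformly bounded on $\Delta$. They decay exponentially whenever $f(\cdot,z)$ is analytic near $I'$. Since countable unions of polar sets are polar, there are an interval $I'$, an integer $m$ and a non-polar compact set $E\subset\Delta\cap\R$ such that $|a_n|\le me^{-n/m}$ on $E$ for all $n$.

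The harmonic measure of $E$ in the domain $\Delta\setminus E$ is positive. Hence it is at least some $c>0$ on a circle surrounding $E\cup\Delta'$. The two-constants theorem \cite[Section 4.3]{ransford} gives $|a_n|\le Ce^{-cn/m}$ on that circle, and therefore inside it. The Chebyshev series thus converges uniformly on the product of $\Delta'$ and a complex neighborhood of $I'$.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $U$ be a disc centered on $\R$, and let $a_1,\dots,a_5$ be holomorphic on $U$, with five distinct values at every point. Let $\mathcal F$ be a family of meromorphic functions on $U$ with $|f|\le1$ on $U\cap\R$. If none of the functions $f-a_j$ has a simple zero, then $\mathcal F$ is uniformly Lipschitz on each compact subinterval of $U\cap\R$.
\end{lemma}

\begin{proof}
The classical theorems used here are reviewed in \cite{zalcman}. Suppose that $\mathcal F$ is not normal. Zalcman's lemma gives $f_n\in\mathcal F$, $\beta_n\to\beta_\infty\in U$ and $r_n\to0$ such that $f_n(\beta_n+r_n\zeta)$ converges, locally uniformly in the spherical metric, to a non-constant meromorphic function $g$ on $\C$. By Hurwitz's theorem, none of the functions $g-a_j(\beta_\infty)$ has a simple zero. By Nevanlinna's theorem, at most four values can have this property. So $\mathcal F$ is normal, and Marty's theorem bounds $|f'|/(1+|f|^2)$ uniformly on compact sets.
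\end{proof}

We use the cluster expansion in the following form \cite{kp}, \cite[Chapter 5]{fv}.
\begin{itemize}
\item[(C)] Consider polymers supported on finite connected subsets of $\Z^D$, for either nearest-neighbor or $\ell^\infty$ connectivity. Two polymers are incompatible if the union of their supports is connected. There is $\varepsilon_0=\varepsilon_0(D)\in(0,1)$ with the following property. If the polymers with support $A$ have total absolute weight at most $\varepsilon_0^{|A|}$ for every $A$, then the partition function in a finite set $V$ is non-zero. Its logarithm is a power series in the weights, whose terms have absolute sum at most $|V|$ and whose linear part is the sum of the weights.
\end{itemize}

Finally, we introduce the model that governs the singularities. For neighbors $u,v\in\Z^D$, put $a_{uv}=1$ if $u-v=\pm e_1$, and $a_{uv}=2$ otherwise. Put $a_{uv}=0$ for all other pairs. For a finite set $A$ and fields $g\in\R^A$, let
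\begin{equation}\label{eq:ZAg}
Z_{A,g}(\beta):=\sum_{\omega\in\{\pm1\}^A}\exp\Bigl(\beta\sum_{\{u,v\}\subset A}a_{uv}\omega_u\omega_v+\beta\sum_{v\in A}g_v\omega_v\Bigr).
\end{equation}

\begin{definition}
The \emph{hidden critical point} $\beta_*$ is the critical inverse temperature of the zero-field Ising model on $\Z^D$ with couplings $a_{uv}$.
\end{definition}

Griffiths' inequalities give $\beta_c/2\le\beta_*\le\beta_c$, where $\beta_c$ is the isotropic critical point. For $D=2$, Onsager's solution \cite{onsager} gives $\sinh2\beta_*\sinh4\beta_*=1$. We need two known facts about this model.
\begin{itemize}
\item[(I1)] For $\beta>\beta_*$, the plus and minus states $\nu^\pm$ are distinct and mixing under translations, and the free state equals $\frac12(\nu^++\nu^-)$. The last assertion follows from \cite{bodineau}, or from \cite[Theorem 1]{raoufi}.
\item[(I2)] For $\beta<\beta_*$, there are $C,c>0$ such that for all $A$, $g$, $v\in A$ and $r\geq 1$, the conditional mean of $\omega_v$, given the spins of $A$ at $\ell^\infty$-distance $r$ from $v$, varies by at most $Ce^{-cr}$ with those spins. Indeed, by Ding, Song and Sun \cite[Theorem 1.1]{dss}, this influence is largest in zero field. There it decays exponentially, by the Griffiths and GHS inequalities and the sharpness of the phase transition \cite{abf,dct}.
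\end{itemize}

\section{Hierarchical Maximum Entropy on the Lattice}\label{sec:model}

Fix $D\ge2$, $d\ge2$ and weights $\sigma_1,\dots,\sigma_d>0$, and write $\bl_i:=\sigma_1+\dots+\sigma_i$. Fix also directions $j_1,\dots,j_{d-1}\in\{1,\dots,D\}$. After relabeling the axes, we may assume that $j_1=1$. The transformation $T_i$ adds adjacent pairs in direction $j_i$:
\[
(T_iy)_v:=y_{v'}+y_{v'+e_{j_i}},\qquad v\in\Z^D,
\]
where $v'$ is obtained from $v$ by doubling coordinate $j_i$. Let $X^{(1)}:=X$ and $X^{(i+1)}:=T_iX^{(i)}$. The coordinates of $X^{(d)}$ are sums over congruent boxes of $b:=2^{d-1}$ sites. We call these boxes \emph{cells} and index them by $\Z^D$.

Let $\Lambda$ be the union of the cells indexed by a cube. We consider configurations $x\in\{\pm1\}^{\Z^D}$ that equal $+1$ outside $\Lambda$. Write $n(x)$ for the number of minus spins and $|\partial x|$ for the number of edges with unequal spins. For $J,B>0$, the Ising loss is
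\[
L(x):=J\sum_{u\sim v}(1-x_ux_v)+B\sum_u(1-x_u)=2J|\partial x|+2Bn(x).
\]
For a multiplier $\lambda>0$, put $\beta:=\lambda J/\sigma_1$ and $h:=\lambda B/\sigma_1$. The hierarchical entropy is $H_{(\sigma,\mathbf T)}(X):=\sum_{i=1}^d\sigma_iH(X^{(i)})$.

\begin{definition}
The \emph{hierarchical free energy} and the \emph{complexity} per site are
\begin{align*}
F_\Lambda(\beta,h)&:=\frac1{|\Lambda|}\max_{P_X}\bigl\{H_{(\sigma,\mathbf T)}(X)-\lambda\E[L(X)]\bigr\},\\
K_\Lambda(\beta,h)&:=\frac1{|\Lambda|}H_{(\sigma,\mathbf T)}(X)\quad\text{for }P_X(x)\propto e^{-2\beta|\partial x|-2hn(x)}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:main}
There are finite constants $h_0>0$ and $\beta_1\ge\beta_*$, depending on $D$, $d$ and $\sigma$, such that the following statements hold on
\[
\Omega:=\{(\beta,h)\in(0,\infty)^2:\ h>h_0\ \text{ or }\ \beta>\beta_1\}.
\]
\begin{enumerate}
\item[(i)] As $\Lambda\uparrow\Z^D$, the functions $F_\Lambda$ and $K_\Lambda$ converge, locally uniformly and with all derivatives, to $C^\infty$ functions $F$ and $K$.
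\item[(ii)] Neither $F$ nor $K$ is analytic at any point of $\Omega_*:=\Omega\cap\{\beta\ge\beta_*\}$.
\item[(iii)] There is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero such that, for $r\notin\mathcal E$, the restrictions of $F$ and $K$ to the line $h=r$ and to the ray $h=r\beta$ are not analytic at any point of $\Omega_*$.
\item[(iv)] If $d=2$, then $F$ and $K$ are analytic on $\Omega\setminus\Omega_*$.
\end{enumerate}
\end{theorem}

Varying $\lambda$ for a fixed loss means moving along a ray. Section \ref{sec:proof} draws the consequences for the constrained problem.

\section{Renormalization Group and Analytic Continuation}\label{sec:rg}

\subsection{The Fugacity Expansion}

A \emph{level-$i$ pattern} is the image at level $i$ of a configuration with finitely many minus spins. A pattern $y$ determines the number $n(y)$ of these spins. It also determines its \emph{support}, the set of cells that contain them. For exponents $\theta=(\theta_1,\dots,\theta_{d-1})$, define
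\begin{equation}\label{eq:W}
W_1(x):=e^{-2\beta|\partial x|},\qquad W_{i+1}(y):=\Bigl(\sum_{T_iy'=y}W_i(y')\Bigr)^{\theta_i},
\end{equation}
and
\[
\Xi_\Lambda:=\sum_yW_d(y)z^{n(y)},\qquad \psi_\Lambda(\beta,\theta,z):=\frac1{|\Lambda|}\log\Xi_\Lambda.
\]
The last sum runs over the level-$d$ patterns supported in $\Lambda$. Put $\theta_i^\sigma:=\bl_i/\bl_{i+1}\in(0,1)$ and $\vartheta:=\min_i\theta_i^\sigma$. We let $\theta$ range over $[\vartheta,1]^{d-1}$, which contains $\theta^\sigma$ and $\one=(1,\dots,1)$. We also write
\[
\mathcal D:=\sum_{i=2}^d\sigma_i\,\partial_{\theta_{i-1}}\Big|_{\theta=\one}.
\]

The first identity below is the renormalization procedure of \cite{asadi} without its normalizing constants. In terms of the constants $Z_i$ of that paper, the optimal value is $\sum_i\bl_i\log Z_i$. The factors $\bl_i$ are omitted there, so we give the derivation.

\begin{lemma}\label{lem:formula}
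We have
\begin{align}
F_\Lambda(\beta,h)&=\bl_d\,\psi_\Lambda\bigl(\beta,\theta^\sigma,e^{-2h\sigma_1/\bl_d}\bigr),\label{eq:F}\\
K_\Lambda(\beta,h)&=\bigl[\bl_d(1+2hz\partial_z)-\sigma_1\beta\partial_\beta\bigr]\psi_\Lambda(\beta,\one,z)-\mathcal D\psi_\Lambda(\beta,z),\qquad z=e^{-2h}.\label{eq:K}
\end{align}
\end{lemma}

\begin{proof}
Let $z=e^{-2h\sigma_1/\bl_d}$. By the chain rule, the objective equals
\[
\sum_{i<d}\bl_iH\bigl(X^{(i)}\big|X^{(i+1)}\bigr)+\bl_dH\bigl(X^{(d)}\bigr)+\bl_1\E\log W_1(X)+\bl_d\E\log z^{n(X^{(d)})}.
\]
By the Gibbs variational principle, the maximum of $\bl_iH(X^{(i)}|X^{(i+1)})+\bl_i\E\log W_i(X^{(i)})$ over the conditional law of $X^{(i)}$ is $\bl_{i+1}\E\log W_{i+1}(X^{(i+1)})$. We apply this for $i=1,\dots,d-1$ and then maximize over the law of $X^{(d)}$, which gives \eqref{eq:F}.

At $\theta=\one$ and $z=e^{-2h}$, the Gibbs distribution gives a level-$i$ pattern the probability $W_i(y)z^{n(y)}/\Xi_\Lambda$. Hence $H(X^{(i)})=\log\Xi_\Lambda+2h\E n-\E\log W_i$. Here $\E n=z\partial_z\log\Xi_\Lambda$ and $\E\log W_1=\beta\partial_\beta\log\Xi_\Lambda$, while $\E\log W_i=\partial_{\theta_{i-1}}\log\Xi_\Lambda$ for $i\ge2$. This gives \eqref{eq:K}.
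\end{proof}

By induction on $i$, the weight $W_i(y)$ factorizes over the nearest-neighbor components of the support of $y$. A \emph{polymer} is a level-$d$ pattern with non-empty connected support. Let $\Gamma_k$ be the finite set of polymers with $n=k$, taken up to translation. Put $C_0:=2^b/\varepsilon_0$.

\begin{lemma}\label{lem:expansion}
For $|z|<1/C_0$ we have $\psi_\Lambda=\sum_{k\ge1}c_{k,\Lambda}(\beta,\theta)z^k$. On each compact box $Q$ of parameters $(\beta,\theta)$, and for each $j\geq0$,
\begin{equation}\label{eq:ckbound}
\|c_{k,\Lambda}\|_{C^j(Q)}\le C_{j,Q}\,k^jC_0^k.
\end{equation}
Moreover, $c_{k,\Lambda}$ converges in $C^j(Q)$ to a function $c_k$ of the form
\begin{equation}\label{eq:ck}
b\,c_k=\sum_{\gamma\in\Gamma_k}W_d(\gamma)+\Pi_k\bigl(W_d(\gamma'):\gamma'\in\Gamma_1\cup\dots\cup\Gamma_{k-1}\bigr),
\end{equation}
where $\Pi_k$ is a polynomial with constant coefficients.
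\end{lemma}

\begin{proof}
Since $W_1\le1$ and $\theta_i\le1$, the weight $W_i(y)$ is at most the number of configurations mapped to $y$. So, for $|z|\le1$, the polymer weights $W_d(\gamma)z^{n(\gamma)}$ with support $A$ have absolute sum at most $(2^b|z|)^{|A|}$. Thus (C) applies for $|z|\le1/C_0$.

It follows that $c_{k,\Lambda}$ is a finite linear combination of products of weights $W_d(\gamma)$ with $\sum n(\gamma)=k$, and that the absolute sum of its terms is at most $C_0^k$. The coefficients of this combination converge, by translation invariance. This proves \eqref{eq:ck}.

Each sum in \eqref{eq:W} has at most $2^{bn(y)}$ terms. Induction on $i$ and the chain rule give $|\log W_i(y)|\le Cn(y)$ on $Q$, and $|\partial^\alpha\log W_i(y)|\le C_\alpha n(y)^{|\alpha|}$ for $|\alpha|\ge1$. A derivative of order $j$ therefore multiplies each of the above products by at most $C_{j,Q}k^j$. This proves \eqref{eq:ckbound}.
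\end{proof}

At low temperature the radius of convergence is at least one. This is a circle theorem of Lee--Yang type; see \cite{bbckk} for such theorems in other contour models.

\begin{lemma}\label{lem:circle}
There is $\beta_1\ge\beta_*$ such that, for $\beta>\beta_1$ and $\theta\in[\vartheta,1]^{d-1}$, the functions $\psi_\Lambda$ are holomorphic and uniformly bounded on $|z|<1$.
\end{lemma}

\begin{proof}
We use the standard contour representation \cite{zahradnik}, \cite[Chapter 7]{fv}. A cell is \emph{correct} if all spins agree in the $3^D$ cells within $\ell^\infty$-distance one of it. This property is determined by the level-$d$ pattern $y$. A \emph{contour} $\gamma$ is an $\ell^\infty$-component $\bar\gamma$ of the incorrect cells, together with the restriction of $y$ to it. Each component of the complement of $\bar\gamma$ is labeled by the common sign of the spins along its boundary. Let $\inter_\pm\gamma$ be the union of the finite components with label $\pm$.

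Both ends of an edge with unequal spins lie in the same contour. Hence $W_d(y)=\prod_\gamma\rho(\gamma)$, where $\rho(\gamma)$ depends only on $\gamma$ and is invariant under spin flip. Each incorrect cell has such an edge in its block of $3^D$ cells, and each edge belongs to at most $3^D$ blocks. Therefore
\[
\rho(\gamma)\le\bigl(2^b\exp(-2\beta\vartheta^{d-1}3^{-D})\bigr)^{|\bar\gamma|}.
\]
Choose $\beta_1\ge\beta_*$ so that these weights satisfy (C) for $\beta>\beta_1$.

Let $V$ be a finite set of cells with connected complement. Define $\Xi_V^\pm(z)$ as the sum of $z^{n_V(y)}\prod\rho(\gamma)$ over the arrays $y$ of cell sums whose spins equal $\pm1$ in all cells within distance two of $V^c$. Here $n_V$ counts the minus spins in $V$. Spin flip gives $\Xi_V^-(z)=z^{b|V|}\Xi_V^+(1/z)$. These polynomials have real coefficients, so $|\Xi_V^-|=|\Xi_V^+|$ on $|z|=1$.

We prove by induction on $|V|$ that $\Xi_V^+$ has no zero in $|z|\le1$. For smaller sets $V'$, the maximum principle then gives $|\Xi_{V'}^-/\Xi_{V'}^+|\le1$ there. Repeated summation over external contours writes $\Xi_V^+$ as a polymer partition function of contours with exterior label $+$ and weights
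\[
\rho(\gamma)\,z^{n_{\bar\gamma}(\gamma)}\,\Xi^-_{\inter_-\gamma}(z)\big/\Xi^+_{\inter_-\gamma}(z).
\]
These have modulus at most $\rho(\gamma)$. By (C), $\Xi_V^+\ne0$ and $|\log\Xi_V^+|\le|V|$. Finally, $\Xi_\Lambda=\Xi_V^+$ when $V$ is $\Lambda$ enlarged by two layers of cells.
\end{proof}

\begin{corollary}\label{cor:smooth}
On the set where $|z|<1/C_0$, or where $\beta>\beta_1$ and $|z|<1$, the functions $\psi_\Lambda$ converge locally uniformly, with all derivatives, to $\psi:=\sum_kc_kz^k$.
\end{corollary}

\begin{proof}
For $|z|<1/C_0$, this follows from Lemma \ref{lem:expansion}. For $\beta>\beta_1$, Lemma \ref{lem:circle} gives $\|c_{k,\Lambda}\|_{C^0(Q)}\le C$. The interpolation inequality $\|c\|_{C^i}\le C\|c\|_{C^0}^{1-i/j}\|c\|_{C^j}^{i/j}$ and \eqref{eq:ckbound} then give $\|c_{k,\Lambda}\|_{C^i(Q)}\le Ck^iC_0^{ki/j}$. Since $j$ is arbitrary, these norms grow subexponentially in $k$, uniformly in $\Lambda$.
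\end{proof}

\subsection{Absence of Cancellation}

For a level-$2$ pattern $\eta$, the \emph{hidden partition function} is the entire function
\[
w_\eta(\beta):=\sum_{T_1x=\eta}e^{-2\beta|\partial x|}.
\]
Thus $W_2(\eta)=w_\eta^{\theta_1}$. If $\theta_1$ is rational, a multiple zero of $w_\eta$ need not be a branch point. We therefore keep track of simple zeros.

\begin{definition}
Two level-$2$ patterns $\eta,\eta'$ are \emph{siblings} if $d=2$, or if $d\ge3$ and $T_2\eta=T_2\eta'$. A disc is \emph{quiet} if, for all siblings $\eta,\eta'$, the meromorphic function $w_\eta/w_{\eta'}$ has no simple zero in it.
\end{definition}

\begin{theorem}\label{thm:monodromy}
Let $U$ be a disc in the right half-plane, centered on $\R$. Suppose that all the functions $c_k(\cdot,\theta^\sigma)$, or all the functions $\mathcal Dc_k$, extend holomorphically from $U\cap\R$ to $U$. Then $U$ is quiet.
\end{theorem}

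\begin{proof}
Consider the first hypothesis, and let $\theta=\theta^\sigma$. Suppose that $w_\eta/w_{\eta'}$ has a simple zero in $U$ for some siblings. Choose a loop in $U$ with a real base point, avoiding the zeros of $w_\eta w_{\eta'}$, along which this ratio winds once around the origin. Let $k_0:=\max\{n(\eta),n(\eta')\}$.

By factorization and translation invariance, there are finitely many distinct functions $W_i(y)$ with $n(y)\le k_0$. We may assume that they all continue analytically along the loop. Indeed, suppose that this holds at level $i$. The sums in \eqref{eq:W} are then holomorphic along the loop and not identically zero, so their zeros are isolated. An arbitrarily small perturbation of the loop and of its real base point avoids these zeros. It preserves the earlier continuations and the winding number, and it allows continuation at level $i+1$.

Write $W_i(y)>0$ for the initial value at the base point and $\widetilde W_i(y)$ for the value after one circuit. Then $\widetilde W_1=W_1$, and by induction
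\begin{equation}\label{eq:triangle}
|\widetilde W_{i+1}(y)|=\Bigl|\sum_{T_iy'=y}\widetilde W_i(y')\Bigr|^{\theta_i}\le\Bigl(\sum_{T_iy'=y}|\widetilde W_i(y')|\Bigr)^{\theta_i}\le W_{i+1}(y).
\end{equation}

We claim that $\widetilde W_d(\gamma)=W_d(\gamma)$ for $\gamma\in\Gamma_k$ and $k\le k_0$. Assume this for smaller $k$. The identity \eqref{eq:ck} persists under continuation, and $c_k$ returns to its initial value. Hence
\[
\sum_{\gamma\in\Gamma_k}\widetilde W_d(\gamma)=\sum_{\gamma\in\Gamma_k}W_d(\gamma).
\]
Since $|\widetilde W_d(\gamma)|\le W_d(\gamma)$, the two sums agree term by term. This proves the claim. By factorization, $\widetilde W_d(y)=W_d(y)$ whenever $n(y)\le k_0$.

It follows that $\widetilde W_2(\eta)$ and $\widetilde W_2(\eta')$ have the same argument. For $d=2$ both are positive. For $d\ge3$, equality throughout \eqref{eq:triangle} forces $|\widetilde W_i(y')|=W_i(y')$ for every preimage $y'$ of $y$, and it forces the numbers $\widetilde W_i(y')$ to share one argument. We apply this repeatedly, from the level-$d$ image of $\eta$ down to $T_2\eta$.

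On the other hand, the circuit multiplies $W_2(\eta)/W_2(\eta')=(w_\eta/w_{\eta'})^{\theta_1}$ by $e^{2\pi\mathrm i\theta_1}$. This is a contradiction, because $0<\theta_1<1$.

Now consider the second hypothesis, and let $\theta=\one$, so that every $W_i(y)$ is entire. We show that no $w_\eta$ vanishes in $U$. Take a circle in $U$, concentric with $U$, that avoids the zeros of all the $W_i(y)$. This excludes only countably many radii. For a polymer $\gamma$,
\[
\mathcal DW_d(\gamma)=\sum_{i=2}^d\sigma_i\sum_{y\mapsto\gamma}W_i(y)\log W_i(y),
\]
where $y$ runs over the level-$i$ patterns with image $\gamma$. One positive circuit from a real base point increases this by $2\pi\mathrm i\,\delta(\gamma)$, where
\[
\delta(\gamma):=\sum_{i=2}^d\sigma_i\sum_{y\mapsto\gamma}N_i(y)W_i(y)\ge0
\]
and $N_i(y)$ is the number of zeros of $W_i(y)$ inside the circle.

Apply $\mathcal D$ to \eqref{eq:ck}. The term $\mathcal D\Pi_k$ is a linear combination, with entire coefficients, of the $\mathcal DW_d(\gamma')$ with $n(\gamma')<k$. Since $\mathcal Dc_k$ is single-valued, induction on $k$ gives $\sum_{\gamma\in\Gamma_k}\delta(\gamma)=0$. So $N_2(y)=0$ for all $y$ with connected support, and by factorization for all $y$. The circle can be taken arbitrarily close to $\partial U$.
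\end{proof}

\section{Hidden Phase Transitions}\label{sec:hidden}

\subsection{The Hidden Ising Model}

Let $\eta\in\{-2,0,2\}^{\Z^D}$ be a level-$2$ pattern, and let $A:=\{v:\eta_v=0\}$. A pair with sum $\pm2$ is determined. For $v\in A$, write the left and right spins of the pair as $(-1)^{v_1}\omega_v$ and $-(-1)^{v_1}\omega_v$.

\begin{lemma}\label{lem:hidden}
There is an integer $\kappa_\eta$ such that $w_\eta(\beta)=e^{\kappa_\eta\beta}Z_{A,g}(\beta)$, where
\begin{equation}\label{eq:g}
g_v=\tfrac12(-1)^{v_1}(\eta_{v-e_1}-\eta_{v+e_1}).
\end{equation}
\end{lemma}

\begin{proof}
Two pairs of $A$ that are adjacent in direction $1$ share one edge, whose spin product is $\omega_u\omega_v$. In any other direction they share two edges, each with this product. A determined pair adjacent to $v\in A$ in direction $1$ meets one spin of $v$, which gives \eqref{eq:g}. In any other direction it meets both spins, and the two contributions cancel. The remaining edges do not depend on $\omega$.
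\end{proof}

\subsection{Below the Hidden Critical Point}

The next lemma is an instance of the principle of Dobrushin and Shlosman \cite{ds} that strong mixing excludes zeros. We prove it because our boundary conditions are partly free.

\begin{lemma}\label{lem:zerofree}
Every $\beta_0\in(0,\beta_*)$ is the center of a disc in which no $w_\eta$ vanishes.
\end{lemma}

\begin{proof}
Call $(A,g)$ admissible if $g_v\in\Z$ and $|g_v|\le\sum_{u\notin A}a_{uv}$ for all $v\in A$. This class contains the hidden systems and is closed under fixing spins. Let $P_\beta$ denote the normalized complex weights of \eqref{eq:ZAg}. We shall choose $r\ge2$ and $\delta>0$, and we put $\varepsilon:=(2r+1)^{-D}$. We prove by induction on $|A|$ that, for $|\beta-\beta_0|<\delta$,
\[
Z_{A,g}(\beta)\ne0\quad\text{and}\quad\Bigl|\frac{P_\beta(\omega_v=\pm1)}{P_{\beta_0}(\omega_v=\pm1)}-1\Bigr|\le\varepsilon\quad\text{for all }v\in A.
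\]

The empty set is trivial. For $v\in A$, let $R(\beta)$ be the ratio of the partition functions with $\omega_v=+1$ and $\omega_v=-1$. Let $R_\xi(\beta)$ be the same ratio when the spins of $A$ at $\ell^\infty$-distance $r$ from $v$ are fixed to $\xi$. By the induction hypothesis these ratios are defined, and
\[
R(\beta)=\sum_\xi P_\beta^-(\xi)R_\xi(\beta),
\]
where $P_\beta^-$ refers to the smaller system with $\omega_v=-1$.

Fixing the spins of $\xi$ one at a time, we obtain $\sum_\xi|P_\beta^-(\xi)-P_{\beta_0}^-(\xi)|\le(1+\varepsilon)^{1/\varepsilon}-1\le2$. At $\beta_0$, all the ratios lie in $[M^{-1},M]$, where $M:=e^{8D\beta_0}$. By (I2), the oscillation of $R_\xi(\beta_0)$ over $\xi$ is at most $Ce^{-cr}$. Since $P_\beta^-$ and $P_{\beta_0}^-$ both have total mass one,
\[
|R(\beta)-R(\beta_0)|\le2Ce^{-cr}+3\max_\xi|R_\xi(\beta)-R_\xi(\beta_0)|.
\]
Choose $r$ so that the first term is at most $\varepsilon/(8M)$. For this $r$, only finitely many functions $R_\xi$ occur among all admissible systems. So one $\delta$ makes the second term at most $\varepsilon/(8M)$ for all of them.

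Both $R$ and $1+R$ then have relative error at most $\varepsilon/4$. In particular $1+R\ne0$, and so $Z_{A,g}\ne0$. The two marginals are $R/(1+R)$ and $1/(1+R)$, and their relative errors are at most $\varepsilon$.
\end{proof}

\subsection{Above the Hidden Critical Point}

We now construct patterns that apply prescribed weak fields to the hidden system. Let
\[
\cav:=\{v\in\Z^D:\ |v_1|\le3,\ \ 1\le v_2\le11,\ \ |v_j|\le1\text{ for }j\ge3\},\qquad s:=\tanh2\beta.
\]

\begin{definition}
A level-$2$ pattern has a \emph{cavity} at $u\in(2\Z)^D$ if it equals $2$ on $u+\cav$ and equals $0$ at all other sites within $\ell^\infty$-distance one of $u+\cav$. Let $k\in\{3,5,7,9,11\}$. To insert a \emph{probe of strength $\pm s^k$} in the cavity, we change the pattern to $0$ on the path $u+e_2,\dots,u+(k-1)e_2$, and to $-2$ at the site $u+(k-1)e_2\pm e_1$.
\end{definition}

By Lemma \ref{lem:hidden}, a probe attaches to $u$ a path of $k-1$ hidden spins with couplings $2$. Its last spin has the field $\pm2$, and no other field changes. Summing over the path multiplies the weight of the other hidden spins by
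\begin{equation}\label{eq:probe}
2^{k-1}\cosh^k(2\beta)\,(1\pm s^k\omega_u).
\end{equation}
For a pattern $\eta$ with a cavity at the origin, let $f_\eta(\beta)$ be the mean of $\omega_0$ in its hidden system. This function is meromorphic on $\C$.

\begin{lemma}\label{lem:lipschitz}
If $\beta_0>0$ is the center of a quiet disc, then the functions $f_\eta$ have a common Lipschitz constant on some interval around $\beta_0$.
\end{lemma}

\begin{proof}
Shrink the disc so that $\cosh2\beta\ne0$ and $0<|s|<1$ in it. Let $\eta_k$ be $\eta$ with a probe of strength $-s^k$ at the origin. Its new entry $-2$ is at $p=(k-1)e_2-e_1$, whose first coordinate is odd and whose other coordinates are even. Put $p':=p-e_1$ if $d=2$ or $j_2=1$, and $p':=p+e_{j_2}$ otherwise. When $d\ge3$, this is the site that $T_2$ pairs with $p$. Exchanging the entries at $p$ and $p'$ therefore gives a sibling $\eta_k'$ of $\eta_k$.

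The sites $p'$ and $p'\pm e_1$ lie in $\cav$ and off the path. By \eqref{eq:g}, the exchange removes the field at the end of the path and creates no other field. The path now contributes the factor $(2\cosh2\beta)^{k-1}$. Comparing with \eqref{eq:probe}, we find
\[
w_{\eta_k}/w_{\eta_k'}=e^{\kappa\beta}\cosh(2\beta)\,(1-s^kf_\eta)
\]
for an integer $\kappa$. So $f_\eta-s^{-k}$ has no simple zero in the disc, for five values of $k$. Lemma \ref{lem:normal} applies.
\end{proof}

\begin{lemma}\label{lem:limit}
There is a function $m:(\beta_*,\infty)\to(0,1)$ with the following property. For every finite list $\tau_1,\dots,\tau_M$ of probe strengths, the function
\begin{equation}\label{eq:tanh}
m\tanh\Bigl(\sum_{i=1}^M\artanh(\tau_im)\Bigr)
\end{equation}
is an iterated pointwise limit, on $(\beta_*,\infty)$, of functions $f_\eta$.
\end{lemma}

\begin{proof}
Start from the pattern that equals $0$ on $V=[-N,N]\times[-N',N']^{D-1}$ and $2$ elsewhere. Its hidden distribution $\nu_V$ has fields only on the two faces $v_1=\pm N$. As $N\to\infty$, it converges to the Gibbs state of the infinite cylinder, which is unique and hence equals the free one. As $N'\to\infty$, this converges to the free state on $\Z^D$. By (I1), the limit is $\frac12(\nu^++\nu^-)$.

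Opening a cavity at $u$ removes the couplings that touch $u+\cav$ and creates fields on its two side walls. We keep the spins of $u+\cav$ as independent dummy variables. The operation then multiplies the weights by a positive local function $\chi_u(\omega)$, which is a translate of $\chi_0$.

By \eqref{eq:g}, the wall fields of $\chi_0$ are $-1$ at $v_1=-4$ and $+1$ at $v_1=4$. So $\chi_0$ is invariant under the reflection $v_1\mapsto-v_1$ combined with a spin flip. This map exchanges $\nu^+$ and $\nu^-$ and reverses $\omega_0$. Hence we can define $m=m(\beta)$ by
\begin{equation}\label{eq:m}
\nu^+[\chi_0]=\nu^-[\chi_0],\qquad\nu^\pm[\omega_0\chi_0]=\pm m\,\nu^\pm[\chi_0].
\end{equation}

Clearly $m<1$. To see that $m>0$, consider the measures $\tilde\nu^\pm:=\chi_0\nu^\pm/\nu^\pm[\chi_0]$. They are the plus and minus states of a ferromagnet with fields, so they admit a coupling with $\omega^+\ge\omega^-$. In particular $m\ge0$, and $m=0$ would give $\omega_0^+=\omega_0^-$ almost surely. For $v\notin\cav$, the mean of $\omega_v$ equals the mean of
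\[
\tanh\Bigl(\beta g_v+\beta\sum_{u\notin\cav}a_{uv}\omega_u\Bigr),
\]
which is strictly increasing in each neighboring spin outside $\cav$. Almost sure agreement at $v$ thus forces agreement at those neighbors. Since $\Z^D\setminus\cav$ is connected, $m=0$ would give $\tilde\nu^+=\tilde\nu^-$. Then $\nu^+=\nu^-$, contrary to (I1).

Now open cavities at well-separated even sites $0,u^1,\dots,u^M$, and insert a probe of strength $\tau_i$ at $u^i$. By \eqref{eq:probe}, the resulting pattern has
\[
f_\eta=\frac{\nu_V\bigl[\omega_0\chi_0\prod_i\chi_{u^i}(1+\tau_i\omega_{u^i})\bigr]}{\nu_V\bigl[\chi_0\prod_i\chi_{u^i}(1+\tau_i\omega_{u^i})\bigr]}.
\]
Let $V$ grow as above, and then send the sites $u^i$ to infinity one at a time. These patterns do not depend on $\beta$. By mixing and \eqref{eq:m}, the limit is
\[
m\,\frac{\prod_i(1+\tau_im)-\prod_i(1-\tau_im)}{\prod_i(1+\tau_im)+\prod_i(1-\tau_im)},
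\]
which equals \eqref{eq:tanh}.
\end{proof}

Probes of different lengths respond differently to a change of temperature. We use this to make two large groups of opposite probes exchange dominance inside any given interval.

\begin{theorem}\label{thm:noquiet}
No disc centered at a point $\beta_0>\beta_*$ is quiet.
\end{theorem}

\begin{proof}
Suppose otherwise. By Lemmas \ref{lem:lipschitz} and \ref{lem:limit}, the functions \eqref{eq:tanh} have a common Lipschitz constant on an interval $I\subset(\beta_*,\infty)$. A single probe gives $s^3m^2$, so $m$ is continuous on $I$. Put $\phi_k:=\artanh(s^km)>0$.

We claim that $\phi_5/\phi_3$ and $\phi_7/\phi_3$ are not both constant on $I$. Suppose that they equal $c$ and $c'$, where necessarily $0<c'<c<1$. Then $s^2=\tanh(c\phi_3)/\tanh\phi_3$, so $\phi_3$ is not constant. Since $(s^5m)^2=(s^3m)(s^7m)$, the identity
\[
\tanh^2(ct)=\tanh(t)\tanh(c't)
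\]
holds on an interval of values of $t$, and hence for all real $t$. As $t\to\infty$, the two sides differ from $1$ by $(4+o(1))e^{-2ct}$ and $(2+o(1))e^{-2c't}$, respectively. This is impossible, and the claim follows.

So there are $k\in\{5,7\}$ and positive integers $p,q$ such that $\phi:=q\phi_k-p\phi_3$ takes both signs on $I$. With $Nq$ probes of strength $s^k$ and $Np$ probes of strength $-s^3$, the function \eqref{eq:tanh} becomes $m\tanh(N\phi)$. As $N\to\infty$, it converges to $m\sgn\phi$, which is discontinuous on $I$. This contradicts the common Lipschitz bound.
\end{proof}

\section{Singularities of the Hierarchical Free Energy}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\beta_1$ from Lemma \ref{lem:circle}, and let $h_0:=\frac{\bl_d}{2\sigma_1}\log C_0$. Part (i) follows from Lemma \ref{lem:formula} and Corollary \ref{cor:smooth}.

Up to an affine term, $\psi(\beta,\one,e^{-2h})$ is the ordinary Ising pressure, which is analytic for $h>0$ \cite{lebowitzpenrose}. By \eqref{eq:F} and \eqref{eq:K}, it therefore suffices to study the two series
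\begin{equation}\label{eq:series}
\sum_kc_k(\beta,\theta^\sigma)z^k\qquad\text{and}\qquad\sum_k\mathcal Dc_k(\beta)z^k.
\end{equation}

(ii) Suppose that one of them is analytic at a point $(\beta_0,z_0)$ that corresponds to a point of $\Omega_*$. Analyticity is an open condition, so we may assume that $\beta_0>\beta_*$. By Corollary \ref{cor:smooth}, the series is bounded and continuous on $I\times\Delta$, where $I\subset(\beta_*,\infty)$ is an interval around $\beta_0$ and $\Delta\ni z_0$ is a disc centered at $0$. It is analytic in $\beta$ at $\beta_0$ for an interval of real $z$, and intervals are not polar.

By Lemma \ref{lem:cross} and Cauchy's formula, all its coefficients extend holomorphically to one disc $U$ centered in $I$. This disc is quiet by Theorem \ref{thm:monodromy}, which contradicts Theorem \ref{thm:noquiet}.

(iii) Use the coordinates $(\beta,r)$, with $r=h$ or $r=h/\beta$. The interior of $\Omega_*$ is covered by the interiors of countably many sets $I\times(\Delta\cap\R)\subset\Omega_*$ such that $F$ and $K$ extend to bounded continuous functions on $I\times\Delta$, holomorphic in $r$. In each of them, the values of $r$ for which $F$ or $K$ is somewhere analytic in $\beta$ form a polar set. Otherwise Lemma \ref{lem:cross} would contradict (ii). Let $\mathcal E$ be the union of these sets, for both choices of coordinates. Points with $\beta=\beta_*$ are again covered by openness.

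(iv) Let $d=2$ and $\beta_0<\beta_*$. In $\Omega$ this forces $h>h_0$, and so $|z|<1/C_0$. By Lemma \ref{lem:zerofree}, every $\log w_\eta$ is holomorphic in one disc around $\beta_0$, which we take inside the right half-plane. There $|w_\eta^{\theta_1}|$ is at most the number of preimages of $\eta$. Hence the bound $C_0^k$ on the absolute sum of the terms of $c_k$, from the proof of Lemma \ref{lem:expansion}, remains valid.

By the Borel--Carath\'eodory inequality, $|\log w_\eta|\le Cn(\eta)$ in the disc of half the radius. This gives $|\mathcal Dc_k|\le CkC_0^k$ there. Both series \eqref{eq:series} thus converge locally uniformly in the two complex variables, and their sums are holomorphic.
\end{proof}

We now return to the problem with a prescribed mean loss.

\begin{corollary}\label{cor:ray}
Fix $J,B>0$ with $B/J\notin\mathcal E$. Let $(\lambda_0,\infty)$ be the half-line of multipliers for which $(\beta,h)$ lies in the interior of $\Omega_*$. On it, the limiting mean loss per site $\mu(\lambda)$ of the hierarchical maximum entropy distribution is $C^\infty$, strictly decreasing and nowhere analytic. For $\mu$ in its range, the limit
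\[
S(\mu):=\lim_{\Lambda\uparrow\Z^D}\frac1{|\Lambda|}\max_{P_X:\ \E[L(X)]=\mu|\Lambda|}H_{(\sigma,\mathbf T)}(X)
\]
exists and is nowhere analytic.
\end{corollary}

\begin{proof}
Regard $F_\Lambda$ and $F$ as functions of $\lambda$. They are convex, and $-F_\Lambda'$ is the mean loss per site of the maximizer. So $\mu=-F'$ is non-increasing, smooth and nowhere analytic, by Theorem \ref{thm:main}. In particular, it is not constant on any interval.

For large $\Lambda$, there are therefore multipliers $\lambda_\Lambda\to\lambda$ with $-F_\Lambda'(\lambda_\Lambda)=\mu(\lambda)$. The constrained maximum per site equals $F_\Lambda(\lambda_\Lambda)+\lambda_\Lambda\mu(\lambda)$. Hence $S(\mu(\lambda))=F(\lambda)+\lambda\mu(\lambda)$, and $S'(\mu(\lambda))=\lambda$. If $S$ were analytic on an interval, the strictly monotone function $S'$ would have an analytic inverse on a subinterval. That inverse is $\mu$.
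\end{proof}

\begin{remark}[Parameter flows]
In the parameter flow of the Ising chain in \cite{asadi}, the initial parameter is an analytic function of $\lambda$, each step is an analytic map, and the free energy per site is an analytic function of the resulting parameters. Any representation of this kind makes $F$ analytic in $\lambda$, even if the parameters range over Banach spaces. In the setting of Corollary \ref{cor:ray}, no such representation exists on any subinterval of $(\lambda_0,\infty)$.
\end{remark}

\begin{remark}[Hidden Markov fields]
For $d=2$, the contribution of $H(X^{(1)})$ to $K$ is analytic. The singular part is the entropy per site of the pair sums. A monotone coupling makes the finite-volume distribution and the infinite-volume Ising state differ at $o(|\Lambda|)$ sites on average, so this entropy is the same for both. The entropy rate of the pair sums of the planar Ising model in a strong field is therefore analytic in $(\beta,h)$ exactly where $\sinh2\beta\sinh4\beta<1$. For the Ising chain, it is analytic at all parameters \cite{hanmarcus}.
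\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the Ising model with pair sums, in a strong field or in any positive field at low temperature, an arbitrarily small weight on one coarse level destroys the analyticity of the free energy for all $\beta\ge\beta_*$. Smoothness survives. The singularities come from hidden transitions in rare coarse configurations, and the fractional powers of the renormalization procedure keep them from cancelling.

Several cases are not covered. The field serves as the expansion variable, so we obtain nothing about the temperature dependence at exactly zero field, or about weak fields at intermediate temperatures. We do not know whether the exceptional set $\mathcal E$ is empty. For $d\ge3$, higher levels may create further singularities below $\beta_*$. Finally, the proof of Theorem \ref{thm:monodromy} applies to sums over any nested blocks, but our construction of hidden transitions uses pairs. Decimation and majority rule would require new arguments in both steps.

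\begin{thebibliography}{99}

\bibitem{abf} M.~Aizenman, D.~J. Barsky, and R.~Fern\'andez. The phase transition in a general class of Ising-type models is sharp. \emph{Journal of Statistical Physics}, 47:343--374, 1987.

\bibitem{asadi} A.~R. Asadi. Hierarchical maximum entropy via the renormalization group. arXiv:2509.01424, 2025.

\bibitem{asadiabbe} A.~R. Asadi and E.~Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. \emph{Journal of Machine Learning Research}, 21(139):1--32, 2020.

\bibitem{barralfeng} J.~Barral and D.-J. Feng. Weighted thermodynamic formalism on subshifts and applications. \emph{Asian Journal of Mathematics}, 16:319--352, 2012.

\bibitem{bbckk} M.~Biskup, C.~Borgs, J.~T. Chayes, L.~J. Kleinwaks, and R.~Koteck\'y. Partition function zeros at first-order phase transitions: A general analysis. \emph{Communications in Mathematical Physics}, 251:79--131, 2004.

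\bibitem{bodineau} T.~Bodineau. Translation invariant Gibbs states for the Ising model. \emph{Probability Theory and Related Fields}, 135:153--168, 2006.

\bibitem{dss} J.~Ding, J.~Song, and R.~Sun. A new correlation inequality for Ising models with external fields. \emph{Probability Theory and Related Fields}, 186:477--492, 2023.

\bibitem{ds} R.~L. Dobrushin and S.~B. Shlosman. Completely analytical interactions: Constructive description. \emph{Journal of Statistical Physics}, 46:983--1014, 1987.

\bibitem{dct} H.~Duminil-Copin and V.~Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model. \emph{Communications in Mathematical Physics}, 343:725--745, 2016.

\bibitem{efs} A.~C.~D. van Enter, R.~Fern\'andez, and A.~D. Sokal. Regularity properties and pathologies of position-space renormalization-group transformations: Scope and limitations of Gibbsian theory. \emph{Journal of Statistical Physics}, 72:879--1167, 1993.

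\bibitem{emss} A.~C.~D. van Enter, C.~Maes, R.~H. Schonmann, and S.~Shlosman. The Griffiths singularity random field. In \emph{On Dobrushin's Way: From Probability Theory to Statistical Physics}. American Mathematical Society, 2000.

\bibitem{fogedby} H.~C. Fogedby. On the phase space approach to complexity. \emph{Journal of Statistical Physics}, 69:411--425, 1992.

\bibitem{fv} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.

\bibitem{griffiths} R.~B. Griffiths. Nonanalytic behavior above the critical point in a random Ising ferromagnet. \emph{Physical Review Letters}, 23:17--19, 1969.

\bibitem{griffithspearce} R.~B. Griffiths and P.~A. Pearce. Mathematical properties of position-space renormalization-group transformations. \emph{Journal of Statistical Physics}, 20:499--545, 1979.

\bibitem{hanmarcus} G.~Han and B.~Marcus. Analyticity of entropy rate of hidden Markov chains. \emph{IEEE Transactions on Information Theory}, 52:5251--5266, 2006.

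\bibitem{kp} R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Communications in Mathematical Physics}, 103:491--498, 1986.

\bibitem{lebowitzpenrose} J.~L. Lebowitz and O.~Penrose. Analytic and clustering properties of thermodynamic functions and distribution functions for classical lattice and continuum systems. \emph{Communications in Mathematical Physics}, 11:99--124, 1968.

\bibitem{onsager} L.~Onsager. Crystal statistics. I. A two-dimensional model with an order-disorder transition. \emph{Physical Review}, 65:117--149, 1944.

\bibitem{petersregts} H.~Peters and G.~Regts. On a conjecture of Sokal concerning roots of the independence polynomial. \emph{Michigan Mathematical Journal}, 68:33--55, 2019.

\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{raoufi} A.~Raoufi. Translation-invariant Gibbs states of the Ising model: General setting. \emph{The Annals of Probability}, 48:760--777, 2020.

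\bibitem{siciak} J.~Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\C^n$. \emph{Annales Polonici Mathematici}, 22:145--171, 1969.

\bibitem{zahradnik} M.~Zahradn\'{\i}k. An alternate version of Pirogov--Sinai theory. \emph{Communications in Mathematical Physics}, 93:559--581, 1984.

\bibitem{zalcman} L.~Zalcman. Normal families: New perspectives. \emph{Bulletin of the American Mathematical Society}, 35:215--230, 1998.

\bibitem{zhang} Y.-C. Zhang. Complexity and $1/f$ noise: A phase space approach. \emph{Journal de Physique I}, 1:971--977, 1991.

\end{thebibliography}

\end{document}
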